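# Guaranteed Sparsity in Latent Probit Models: Laplacian Priors Force 2d − 3 Zeros and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent probit model (LPM) links $M$ classification tasks through a $d$-dimensional latent space, and relies on Laplacian priors to make its domain transforms and shared classifier sparse. We ask how many zeros these priors guarantee. The likelihood is constant along a manifold of dimension about $Md^2/2$, and the analogy with linear models suggests one zero per dimension. We prove that the answer is $2d-3$, whatever the number of tasks. Every local posterior mode has at least this many zeros. When one task has enough features, there is an open set of generating parameters for which every global mode has exactly this many in large samples, all in one transform. We also construct $d\times d$ covariance matrices whose factor of least $\ell_1$ norm has only $O(d^{3/2})$ zeros.

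## 1. Introduction

A Laplacian prior can put zeros into an estimate in two ways. One is shrinkage, which overrules weak evidence and fades as data accumulate. The other is selection among parameters that fit equally well, which persists at every sample size. In linear models the second mechanism is well understood. The $\ell_1$ norm, minimized over a $k$-dimensional affine set, always has a minimizer with at least $k$ zeros. This is the source of the usual bound on the support of the lasso (Tibshirani, 2013).

The LPM of (Han et al., 2012) gives this mechanism a great deal of room. Each task has its own domain transform, and the tasks share only a classifier. Each transform can therefore be rotated separately about the classifier without changing the likelihood. The model reads task relatedness from the zeros of the transforms, and its error bound is stated in terms of their nonzero counts. Yet a draw from a Laplacian prior has no zeros, so any exact zeros must come from maximum *a posteriori* (MAP) estimation. In this paper we determine how many zeros that step is certain to produce.

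Related problems have been studied in factor analysis. The work in (Jennrich, 2004) introduces orthogonal rotation to least $\ell_1$ norm, and shows that a loading matrix with at most one nonzero per row is optimal. Oblique versions are analyzed in (Liu et al., 2023). In (Hirose & Yamamoto, 2015), rotation is obtained as a limit of penalized likelihood, and an example shows that its output can be rather dense. A convex relative, with squared column norms and any number of columns, is treated in (Balan et al., 2020; Bandeira et al., 2024), where the emphasis is on the optimal value.

The closest counting results we know come from geometry. Rotating a matrix to least $\ell_1$ norm amounts to enclosing the zonotope generated by its rows in a box of least total edge length, and a zero corresponds to an edge lying flush with a side. For boxes of least volume, (Freeman & Shapira, 1975) obtains one such contact in the plane and (O'Rourke, 1985) obtains two in space. Their planar rotation argument gives $d-1$ zeros in our problem.

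Our results go further in three respects. First, we prove a lower bound of $2d-3$ for every local minimizer, with no assumption of general position. Second, we show that unique global minimizers attain it for every $d\geq2$. The count $d(d-1)/2$ suggested by dimension is therefore valid exactly when $d\le3$. Third, we show that in the LPM the guarantee does not grow with the number of tasks.

The missing zeros are replaced by curvature. The same principle underlies prestress stability of frameworks (Connelly & Whiteley, 1996) and underconstrained packings of ellipsoids (Donev et al., 2007). Our task is to find exactly how many zeros curvature can replace.

## 2. The Latent Probit Model and Its Equivalent Parameters

We write $d\ge2$ for the latent dimensionality, called $F_0$ in (Han et al., 2012). As in the analysis there, the latent distribution is standard normal and all offsets are zero. An example of task $m\in\{1,\dots,M\}$ is generated by

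$$s\sim\mathcal N(0,I),\qquad x\sim\mathcal N(F_ms,\eta I),\qquad y=\operatorname{sgn}(w^Ts+e),\quad e\sim\mathcal N(0,1).$$

Here $F_m\in\mathbb R^{D_m\times d}$, $w\in\mathbb R^d$, and $\eta>0$ is fixed. Integrating out $s$ gives $x\sim\mathcal N(0,C_m)$ and $p(y=1\mid x)=\Phi(\beta_m^Tx)$, where

$$C_m=F_mF_m^T+\eta I,\qquad \beta_m=\frac{C_m^{-1}F_mw}{\sqrt{1+w^TQ_mw}},\qquad Q_m=(I+\eta^{-1}F_m^TF_m)^{-1}.\tag{1}$$

Let $\Theta=(F_1,\dots,F_M,w)$, and let $\|\cdot\|_1$ denote the sum of absolute entries. With hyperparameters $\gamma,\lambda>0$, the log-posterior is, up to a constant,

$$\ell(\Theta)=\mathcal L(\Theta)-\|G(\Theta)\|_1,\qquad G(\Theta)=\big[\sqrt\gamma F_1^T,\ \dots,\ \sqrt\gamma F_M^T,\ \sqrt\lambda\,w\big]^T,\tag{2}$$

where $\mathcal L$ is the log-likelihood of the labeled and unlabeled data. Since $\mathcal L$ is continuous and bounded above, $\ell$ attains its maximum.

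By (1), all members of the set

$$\mathcal E(\Theta)=\{(F_1O_1,\dots,F_MO_M,v):\ O_m\text{ orthogonal and }O_m^Tw=v\text{ for all }m\}$$

generate the same distribution. When $w\neq0$ and all $F_m$ have rank $d$, this set has dimension

$$(d-1)+M\binom{d-1}{2}.\tag{3}$$

It also contains a point with at least that many zeros: align $w$ with the first axis, and make the last $d-1$ columns of each $F_m$ triangular. The question is how much of this available sparsity the prior must take.

## 3. Theoretical Analysis of the MAP Solutions

Call a matrix $G$ with $d$ columns *locally minimal* if $\|GO\|_1\ge\|G\|_1$ for all orthogonal $O$ near $I$. Call it *strictly optimal* if $\|GO\|_1>\|G\|_1$ for every orthogonal $O$ that is not a signed permutation. A common rotation of all parameters preserves $\mathcal L$, so $G(\Theta)$ is locally minimal at every local maximum of (2).

**Theorem 1.** *A locally minimal matrix with $d\ge2$ columns and at least two rows has at least $2d-3$ zeros. In particular, for any data, every local maximizer of (2) has at least $2d-3$ zeros among the entries of $F_1,\dots,F_M$ and $w$.*

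**Theorem 2.** *Let $d\geq 2$.*

*(a) For every $D\ge d^2+2d-3$, there is a strictly optimal $D\times d$ matrix of rank $d$ with exactly $2d-3$ zeros.*

*(b) There is an invertible, strictly optimal $d\times d$ matrix with at most $4d^{3/2}$ zeros.*

Theorem 1 is proved in the Appendix, and the matrices of Theorem 2 are built in Section 5.

Both results are governed by the matrix $K=G^TS$, where $S$ is a subgradient of $\|\cdot\|_1$ at $G$. At a minimum, $S$ can be chosen so that $K$ is symmetric. Each pair of eigenvalues of $K$ with positive sum then gives a direction of negative curvature, which a zero must block. If $K$ has just two positive eigenvalues, at most $2d-3$ pairs need blocking, and Theorem 2(a) realizes this case. An eigenvalue inequality for $4\times4$ matrices rules out anything smaller.

Theorem 2(b) shows that density is not confined to tall matrices. Every $d\times d$ covariance matrix has a Cholesky factor, about half of whose entries vanish. In its square factor of least $\ell_1$ norm, the fraction of vanishing entries can tend to zero.

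## 4. Parameter Estimation from Large Samples

These matrices also describe MAP estimates from data generated by the LPM itself. Suppose task $m$ has $n$ labeled and $k_mn$ unlabeled examples, where the integers $k_m\ge0$ and the constants $\eta,\gamma,\lambda$ are fixed.

**Theorem 3.** *Let $M\ge1$ and $D_m\ge d$ for all $m$. Suppose there is a strictly optimal $D_1\times d$ matrix of rank $d$ with $z$ zeros. Then there is a nonempty open set of generating parameters for which, almost surely for all large $n$, every global maximizer of (2) has at most $z$ zeros in $F_1$ and none in $F_2,\dots,F_M,w$.*

*Hence the total number of zeros is exactly $2d-3$ on such a set if $D_1\ge d^2+2d-3$, and at most $4d^{3/2}$ on such a set if $D_1=d$.*

The proof is in the Appendix. After relabeling the tasks, the case $D_1=d$ covers the rule $d=\min_mD_m$ used in the experiments of (Han et al., 2012).

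Two consequences deserve mention. First, sharing the classifier weakens the guarantee. If each task is fitted with its own classifier, Theorem 1 gives $M(2d-3)$ zeros in total. With a shared classifier only $2d-3$ are assured, and all transforms but one may be completely dense.

Second, the number of nonzero parameters is not a safe measure of model size. That count is used as the degrees of freedom in penalized factor analysis (Hirose & Yamamoto, 2015). When all $D_m=d$, Theorem 3 and (3) show that it can exceed the dimension of the entire unpenalized LPM by a factor approaching two.

## 5. Dense Domain Transforms

We begin with a very sparse matrix whose global optimality is easy to establish, and then fill in most of its zeros. The two steps are given by the following lemmas, proved in the Appendix. The first is a perturbative form of the result in (Jennrich, 2004).

**Lemma 1.** *Fix $B\in\mathbb R^{q\times p}$ and $\pi_0>0$. There is $\delta_0>0$ with the following property. If $P$ has $p$ columns, each of $\ell_1$ norm at least $\pi_0$, and at most one nonzero in each row, then for $0<\delta<\delta_0$ both*

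$$\begin{bmatrix}P\\ \delta B\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}P&0\\ \delta B&\delta I_q\end{bmatrix}$$

*are strictly optimal.*

**Lemma 2.** *Let $G_0$ be strictly optimal. Let $S$ have entries in $\{0,\pm1\}$ and agree with $\operatorname{sgn}G_0$ on the support of $G_0$. Put*

$$\mathcal W=\{A:\ A^T=-A,\ \ (G_0A)_{kj}=0\text{ whenever }S_{kj}=0\}.$$

*Suppose $K=G_0^TS$ is symmetric and $\operatorname{tr}(KA^2)>0$ for all nonzero $A\in\mathcal W$. Then $G_0+\epsilon S$ is strictly optimal for all small $\epsilon>0$, and its sign pattern is $S$.*

### 5.1. Tall Transforms

We prove Theorem 2(a). Let $U\in\mathbb R^{d\times2}$ have positive entries and distinct rows of unit length. Put $K=UU^T-\kappa I$, with $\kappa>0$ so small that $K_{ii}>|K_{ij}|$ for all $i\ne j$.

On skew-symmetric matrices, the map $A\mapsto U^TA$ has a kernel of dimension $\binom{d-2}2$. Its rank is therefore $\binom d2-\binom{d-2}2=2d-3$. Choose $2d-3$ independent coordinates $(U^TA)_{lj}$ of this map. For each of them, take column $l$ of $U$ and replace its $j$-th entry by zero. Let these vectors be the rows of $B$.

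Each row of $B$ has exactly one zero. Since $A_{jj}=0$, the entry of $BA$ at that zero is $(U^TA)_{lj}$. Thus

$$BA\text{ vanishes at all zeros of }B\iff U^TA=0.\tag{4}$$

Put $N=K-\delta B^T\operatorname{sgn}B$ and $\pi_0=(1-\kappa)/2$. Take $0<\delta<\delta_0$ so small that $N_{ii}\ge\pi_0$ and $N_{ii}>|N_{ij}|$ for $i\ne j$.

Sort row $i$ of $N$ as $v_1\ge\dots\ge v_d$, so that $v_1=N_{ii}$. Let $s_{it}$ be the sign vector equal to $+1$ at the positions of $v_1,\dots,v_t$ and $-1$ elsewhere. The row equals $\sum_t\pi_{it}s_{it}^T$, where

$$\pi_{it}=\tfrac12(v_t-v_{t+1})\quad(t<d),\qquad\pi_{id}=\tfrac12(v_1+v_d).$$

These weights are nonnegative and sum to $N_{ii}$. Let $P$ and $S_0$ have the $d^2$ rows $\pi_{it}e_i^T$ and $s_{it}^T$, respectively. If more rows are needed, append zero rows to $P$ and all-one rows to $S_0$. Then $P^TS_0=N$, and $S_0$ equals $+1$ on the support of $P$. Set

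$$G_0=\begin{bmatrix}P\\ \delta B\end{bmatrix},\qquad S=\begin{bmatrix}S_0\\ \operatorname{sgn}B\end{bmatrix}.$$

By Lemma 1, $G_0$ is strictly optimal, and by construction $G_0^TS=K$. For $A\in\mathcal W$, (4) gives $\operatorname{tr}(KA^2)=\kappa\|A\|_F^2$. Lemma 2 therefore applies. For small $\epsilon$, the matrix $G_0+\epsilon S$ is strictly optimal, has rank $d$, and retains only the $2d-3$ zeros of $B$. □

### 5.2. Square Transforms

We prove Theorem 2(b). For $d\le16$ the identity matrix suffices. Otherwise put $r=\lfloor\sqrt d\rfloor$, $q=2r$ and $p=d-q$, so that $1\le p\le r^2$.

Take a simple bipartite graph with $r$ vertices on each side and $p$ edges. Let $U\in\{0,1\}^{p\times q}$ be its edge–vertex incidence matrix, and let $J$ denote an all-one matrix. Then

$$S_0=2UU^T-2I-J$$

is symmetric, has entries $\pm1$, and has unit diagonal. Set

$$G_0=\begin{bmatrix}I_p&0\\ \delta U^T&\delta I_q\end{bmatrix},\qquad S=\begin{bmatrix}S_0&0\\ U^T&I_q\end{bmatrix}.$$

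For small $\delta$, Lemma 1 shows that $G_0$ is strictly optimal. The matrix

$$K=G_0^TS=\operatorname{diag}(S_0,0)+\delta\,[U^T,I]^T[U^T,I]$$

is symmetric.

Let $A\in\mathcal W$, partitioned conformally. The upper right zeros of $S$ force $A_{12}=0$, and hence $A_{21}=0$. The lower right zeros then force $A_{22}=0$. The lower left zeros say that the column of $U^TA_{11}$ indexed by an edge is supported on the two ends of that edge.

Let $\alpha$ equal $+1$ on one side of the graph and $-1$ on the other. Since $U\alpha=0$, the two entries of each such column are equal. Hence $U^TA_{11}=U^T\operatorname{diag}(c)$ for some $c\in\mathbb R^p$. The matrix

$$U^TA_{11}U=U^T\operatorname{diag}(c)\,U$$

is both skew-symmetric and symmetric, so it vanishes. Its entry at the two ends of an edge $e$ is $c_e$. Therefore $c=0$ and $U^TA_{11}=0$.

Since $U\mathbf 1=2\cdot\mathbf 1$, we also have $JA_{11}=0$. It follows that $\operatorname{tr}(KA^2)=2\|A\|_F^2$, and Lemma 2 applies. For small $\epsilon$, the matrix $G_0+\epsilon S$ is strictly optimal and invertible. Its zeros lie in the last $q$ rows or the last $q$ columns, so there are at most $2qd\le4d^{3/2}$ of them. □

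## 6. Conclusions

We have shown that the number of zeros guaranteed by the Laplacian priors of the LPM, over all data and feature dimensions, is exactly $2d-3$. It is linear in the latent dimensionality and independent of the number of tasks, although equivalent parameters with about $Md^2/2$ zeros are available.

These are worst-case statements. The open sets in Theorem 3 have positive prior probability, but we do not claim that they are typical. For square transforms, the exact order between $2d-3$ and $4d^{3/2}$ remains open.

## Appendix

### Proof of Theorem 1

Local minimality is preserved by deleting or permuting columns, and by changing the signs of rows or columns. We write $\omega_1\ge\omega_2\ge\cdots$ for the eigenvalues of a symmetric matrix.

The first lemma is a second-order necessary condition. Its proof uses the standard device of smoothing with a quartic proximal term; compare (Andreani et al., 2017).

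**Lemma 3.** *Let $G$ be locally minimal with $z$ zeros. There is a matrix $S$ with entries in $[-1,1]$, equal to $\operatorname{sgn}G$ on the support of $G$, such that $K=G^TS$ is symmetric and at most $z$ pairs $i<j$ satisfy $\omega_i(K)+\omega_j(K)>0$.*

*Proof.* Let $Z$ be the set of zeros. Take a closed ball of skew-symmetric matrices about $0$ on which $\|Ge^A\|_1\ge\|G\|_1$ and the entries outside $Z$ keep their signs. For $t>0$, let $A_t$ minimize over this ball the smooth function

$$f_t(A)=\sum_{(k,j)\notin Z}|(Ge^A)_{kj}|+\sum_{(k,j)\in Z}\sqrt{(Ge^A)_{kj}^2+t^2}+\|A\|_F^4.$$

Comparison with $A=0$ gives $\|A_t\|_F^4\le zt$. So $A_t\to0$ as $t\to0$, and $A_t$ is eventually interior.

Let $S_t$ collect the derivatives of the scalar functions $|x|$ and $\sqrt{x^2+t^2}$ at the corresponding entries of $Ge^{A_t}$. Put $\phi_t(A)=\langle S_t,Ge^A\rangle$. The optimality conditions at $A_t$ read

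$$\nabla\phi_t(A_t)=o(1),\qquad\nabla^2\phi_t(A_t)+R_t+o(1)\succeq0.$$

Here $R_t$ has rank at most $z$, since each smoothed entry contributes one rank-one term.

Pass to a subsequence along which $S_t\to S$. The function $\langle S,Ge^A\rangle$ has zero gradient at $A=0$, so $K$ is symmetric. Its Hessian form is $\operatorname{tr}(KA^2)$. This form has at most $z$ negative eigenvalues, because every subspace of dimension $z+1$ meets $\ker R_t$ nontrivially. In an eigenbasis of $K$, the form equals $-\sum_{i<j}(\omega_i+\omega_j)A_{ij}^2$. □

Let $g_i$ and $s_i$ be the columns of $G$ and $S$. Then $K_{ij}=g_i^Ts_j$ and $K_{ii}=\|g_i\|_1$. By symmetry,

$$|K_{ij}|\le\min(K_{ii},K_{jj})\quad\text{for all }i,j.\tag{5}$$

Moreover,

$$K_{ij}=\pm K_{ii}\quad\Longrightarrow\quad s_j=\pm s_i\text{ on the support of }g_i.\tag{6}$$

Call a symmetric matrix satisfying (5) *peaked*. By *switching* we mean conjugation by a diagonal sign matrix.

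**Lemma 4.** *Let $K$ be peaked.*

*(a) If $K$ is $3\times3$, then $\omega_2+\omega_3\ge0$, with equality only if $\operatorname{rank}K\le1$.*

*(b) If $K$ is $4\times4$, then $\omega_2+\omega_4\ge0$. Equality requires that $\operatorname{rank}K\le1$ or that, after switching, $K=h(2I-J)+vv^T$ with $h>0$ and $v\perp\mathbf 1$.*

*Proof.* The peaked matrices $L\preceq K$ form a nonempty compact set. Choose one of least trace. If $L=0$, then $K\succeq0$ and both claims follow.

Otherwise let $h=\max_iL_{ii}>0$ and $T=\{i:L_{ii}=h\}$. Join distinct $i,j\in T$ when $|L_{ij}|=h$, and give the edge the sign of $L_{ij}$.

Suppose every cycle has a positive product of signs. By propagating signs along a spanning forest (Harary, 1953), we find $\sigma\in\{\pm1\}^T$ with $L_{ij}=h\sigma_i\sigma_j$ on all edges. Extend $\sigma$ by zero. Then $L-t\sigma\sigma^T$ is peaked for small $t>0$, which contradicts the choice of $L$. So there is a negative cycle, of length three or four.

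*A negative triangle.* After switching, $L$ has the principal submatrix $h(2I_3-J)$, with eigenvalues $2h,2h,-h$. In case (a) this gives $\omega_2(K)+\omega_3(K)\ge h>0$. In case (b), interlacing and Gershgorin's theorem give

$$\omega_2(K)\ge\omega_2(L)\ge2h,\qquad\omega_4(K)\ge\omega_4(L)\ge\min_i(L_{ii}-3L_{ii})=-2h.$$

Suppose $\omega_2(K)+\omega_4(K)=0$, and let $y$ be an eigenvector of $K$ for $-2h$. Since $-2hI\preceq L\preceq K$, we have $Ly=-2hy$ and $(K-L)y=0$. Switch so that $y\ge0$, and let $y_i$ be a largest entry. Then

$$(2h+L_{ii})y_i=-\sum_{j\ne i}L_{ij}y_j\le3L_{ii}y_i.$$

This forces $L_{ii}=h$, $L_{ij}=-h$ and $y_j=y_i$ for all $j\neq i$. The argument now applies to every $i$, so $L=h(2I-J)$ and $y$ is a multiple of $\mathbf 1$. On $\mathbf 1^\perp$ we have $K=2hI+(K-L)$. Hence $\omega_2(K)=2h$ forces $K-L$ to have rank at most one, which is the stated form.

*A negative four-cycle.* Here $L=h(I+E)$, where $E$ has zero diagonal, entries $\pm1$ on the cycle, and entries $a,b\in[-1,1]$ on the two chords. The two triangles through each chord have opposite products. The characteristic polynomial of $E$ is therefore

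$$x^4-(4+a^2+b^2)x^2+4+a^2b^2.$$

Its roots are $\pm x_1,\pm x_2$ with $x_1\ge x_2>0$, and

$$(x_1-x_2)^2=4+a^2+b^2-2\sqrt{4+a^2b^2}\le2.$$

Thus $\omega_2(K)+\omega_4(K)\ge h(2+x_2-x_1)\ge h(2-\sqrt2)>0$. □

The next lemma is the planar rotation argument of (Freeman & Shapira, 1975; O'Rourke, 1985), in the present setting.

**Lemma 5.** *Two nonzero columns of a locally minimal matrix have different supports.*

*Proof.* Otherwise rotate the two columns through a small angle $t$. No sign changes, so their total $\ell_1$ norm has the form $a\cos t+b\sin t$ with $a>0$. This function has no local minimum at $0$. □

Call a column *dense* if it has at most one zero. Dense columns are nonzero, as there are at least two rows. By Lemma 5, no two dense columns have a zero in the same row.

**Lemma 6.** *A locally minimal matrix cannot have three dense nonnegative columns with equal sums.*

*Proof.* Let $G$ consist of three such columns, with common sum $c$. Let $b_j^T$ be the row containing the zero of column $j$. If that column has no zero, put $b_j=\mathbf 1-e_j$. In either case $b_{jj}=0$, and the other two entries of $b_j$ are positive.

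For $\xi\in\mathbb R^3$ define $A$ by $Ax=\xi\times x$. Then

$$b_1^TAe_1=b_{12}\xi_3-b_{13}\xi_2,\qquad b_2^TAe_2=b_{23}\xi_1-b_{21}\xi_3.$$

Choose $\xi$ with positive entries so that both expressions vanish. Since $A^2=\xi\xi^T-\|\xi\|_2^2I$, we have $b_j^TA^2e_j=(b_j^T\xi)\xi_j>0$ for all $j$.

Take a small $t\neq0$ with $t\,b_3^TAe_3\ge0$. Every entry of $Ge^{tA}$ is then positive, and

$$\|Ge^{tA}\|_1=c\,\mathbf 1^Te^{tA}\mathbf 1\le3c=\|G\|_1.$$

So $Ge^{tA}$ is locally minimal as well. It has no zeros, contradicting Lemma 5. □

We now claim that a locally minimal matrix has neither three dense columns with at most two zeros among them, nor four dense columns.

Suppose otherwise. Restrict to those columns and apply Lemma 3. With three columns, at most two pair sums are positive, so $\omega_2+\omega_3\le0$. With four columns, at most four are positive. Five of the six pair sums are at least $\omega_2+\omega_4$, so $\omega_2+\omega_4\le0$. We are therefore in an equality case of Lemma 4. Any switching of $K$ can be carried out by changing the signs of columns of $G$ and $S$.

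Suppose $\operatorname{rank}K\le1$. The diagonal of $K$ is positive, so (5) gives $K=cJ$ after switching. By (6), the nonzero entries in each row of $G$ have a common sign. Changing the signs of rows makes $G$ nonnegative with all column sums equal to $c$. This contradicts Lemma 6.

Suppose instead that $K=h(2I-J)+vv^T$ with $v\perp\mathbf 1$. For $i\ne j$,

$$0\le K_{ii}+K_{ij}=v_i(v_i+v_j).$$

Entries of $v$ with opposite signs thus have equal modulus. Up to order, this leaves two cases.

- Let $v=t(1,-1,0,0)$, where $t$ may be zero. Every pair of indices satisfies $K_{ij}=-K_{ii}$ in at least one order. By (6), any two nonzero entries in a row of $G$ have opposite signs. This is impossible, because each row has at least three nonzero entries.
- Let $v=t(1,1,-1,-1)$. By (6), $s_1=-s_3$ on the supports of both $g_1$ and $g_3$, which together cover all rows. Likewise $s_2=-s_3$. Hence $s_1=s_2$ and $K_{12}=K_{11}$, whereas $K_{11}-K_{12}=2h>0$.

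The claim follows, and so there are at most three dense columns. If there are three, they contain three zeros, and the total is at least $3+2(d-3)$. If there are two, Lemma 5 gives them a zero, and the total is at least $1+2(d-2)$. Otherwise the total is at least $2(d-1)$. In every case it is at least $2d-3$. □

### Proof of Lemma 1

Let $B'$ be $B$ for the first matrix and $[B,I]$ for the second, and let $d$ be its number of columns. Let $\mathcal H$ consist of the matrices $\operatorname{diag}(I_p,R)\Pi$, with $R$ orthogonal and $\Pi$ a signed permutation. For the first matrix, $R$ is absent.

For an orthogonal $O$ with rows $o_i$, put $\Delta=\sum_{i\le p}(\|o_i\|_1-1)$. We first show that

$$\Delta\ge c\operatorname{dist}(O,\mathcal H),\tag{7}$$

where $c>0$ depends only on $d$.

Let a unit vector have largest entry $\sqrt{1-u^2}$ in modulus, so that $0\le u\le\sqrt{1-1/d}$. Its $\ell_1$ norm is at least $1+u(1-u)$, and it lies within $\sqrt2\,u$ of a signed basis vector. Hence, when $\Delta$ is small, the first $p$ rows of $O$ are within a constant times $\Delta$ of signed basis vectors on distinct axes. By orthogonality, the other rows are equally small on those axes. Replacing their remaining block by its polar factor proves (7) for small $\Delta$. For other $\Delta$ it follows from boundedness.

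The top block of the matrix gains at least $\pi_0\Delta$ in $\ell_1$ norm under $O$. On $\mathcal H$ we have $\|B'O\|_1\ge\|B'\|_1$, with equality only at signed permutations. The function $\|B'O\|_1$ is Lipschitz, say with constant $c'>0$. The total gain is therefore at least

$$(\pi_0c-\delta c')\operatorname{dist}(O,\mathcal H).$$

Taking $\delta_0=\pi_0c/c'$ proves the lemma. □

### Proof of Lemma 2

Let $Z$ be the zero set of $S$, and put $G_\epsilon=G_0+\epsilon S$. Its sign pattern is $S$, and $K_\epsilon=G_\epsilon^TS=K+\epsilon S^TS$ is symmetric.

Finsler's lemma states that a quadratic form which is positive definite on the kernel of a positive semidefinite form becomes positive definite when a large multiple of the latter is added. Applying it at $\epsilon=0$ and using continuity, we obtain $\rho,c>0$ such that

$$\tfrac12\operatorname{tr}(K_\epsilon A^2)+\rho\sum_{(k,j)\in Z}(G_\epsilon A)_{kj}^2\ge c\|A\|_F^2$$

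for all skew-symmetric $A$ and all small $\epsilon$.

For small $A$, the entries of $G_\epsilon e^A$ on $Z$ are small enough to satisfy $|x|\ge\rho x^2$. Since $\operatorname{tr}(K_\epsilon A)=0$, we get

$$\begin{aligned}\|G_\epsilon e^A\|_1&\ge\operatorname{tr}(K_\epsilon e^A)+\sum_{(k,j)\in Z}|(G_\epsilon e^A)_{kj}|\\&\ge\|G_\epsilon\|_1+c\|A\|_F^2-c'\|A\|_F^3,\end{aligned}$$

with constants independent of $\epsilon$.

This gives the required strict inequality on a fixed neighborhood of the signed permutations. On the compact complement of that neighborhood, $\|G_0O\|_1-\|G_0\|_1$ has a positive minimum. The strict inequality therefore persists there for small $\epsilon$. □

### Proof of Theorem 3

Let $\mathcal D$ be the open set of parameters with at most $z$ zeros in $F_1$ and none elsewhere. Let $\mathcal M(\Theta^*)$ consist of those $\Theta\in\mathcal E(\Theta^*)$ for which

$$\|G(\Theta)\|_1\le\|G(\Theta)O\|_1\quad\text{for all orthogonal }O.\tag{8}$$

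*Choice of parameters.* Let $H$ be the given strictly optimal matrix. Put

$$F_1^*=H,\qquad w^*=\rho\mathbf 1,\qquad F_m^*=\rho(\mathbf 1\mathbf 1^T+E_m)\quad(m\ge2),$$

where the rows of $E_m$ have Euclidean norm below $1/2$ and are chosen so that $F_m^*$ has rank $d$.

Consider a member of $\mathcal M(\Theta^*)$, given by rotations $O_1,\dots,O_M$. Taking $O=O_1^T$ in (8) gives $\|HO_1\|_1\le\|H\|_1+c\rho$, with $c$ independent of $\rho$ and the rotations. By strict optimality and compactness, $O_1$ is uniformly close to a signed permutation when $\rho$ is small.

Fix $\rho>0$ so small that $HO_1$ has at most $z$ zeros and all entries of $O_1^T\mathbf 1$ exceed $1/2$ in modulus. Since $O_m^T\mathbf 1=O_1^T\mathbf 1$, neither

$$w=\rho O_1^T\mathbf 1\qquad\text{nor}\qquad F_m=\rho(\mathbf 1\mathbf 1^TO_1+E_mO_m),\quad m\ge2,$$

has a zero. Thus $\mathcal M(\Theta^*)\subset\mathcal D$.

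The conditions defining $\mathcal M$ are closed, and the rotations range over a compact set. The inclusion and the rank conditions therefore persist on a neighborhood of this $\Theta^*$. From now on, $\Theta^*$ is any point of that neighborhood.

*Convergence of the identified parameters.* Regard $\mathcal L/n$ as a function of $\theta=(C_m^{-1},\beta_m)_{m\le M}$, over all positive definite $C_m^{-1}$ and all $\beta_m$. It is concave. At each $\theta$ it converges almost surely to its expectation, which is uniquely maximized at the true value $\theta^*$.

Finite concave functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Using a countable dense subset, we conclude that the convergence is almost surely locally uniform.

Any sequence of MAP solutions $\widehat\Theta_n$ satisfies

$$\mathcal L(\widehat\Theta_n)/n\ge\mathcal L(\Theta^*)/n-\|G(\Theta^*)\|_1/n.$$

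If $\widehat\theta_n$ lay outside a fixed small ball about $\theta^*$, concavity would give a point on the boundary of the ball satisfying the same inequality. This is impossible for large $n$. Hence $\widehat\theta_n\to\theta^*$.

*Limit points of the estimates.* We now have $\widehat F_m\widehat F_m^T\to F_m^*F_m^{*T}$. So every subsequence has a further subsequence along which $\widehat F_m\to F_m^*O_m$ for all $m$, with $O_m$ orthogonal.

When $F_m$ has rank $d$, (1) can be inverted:

$$a_m=(F_m^TF_m)^{-1}F_m^TC_m\beta_m,\qquad w=\frac{a_m}{\sqrt{1-a_m^TQ_ma_m}}.$$

These formulas are continuous at the limit, and give $\widehat w\to O_m^Tw^*$ for every $m$. The limit of the estimates therefore belongs to $\mathcal E(\Theta^*)$. Every MAP solution satisfies (8), so the limit belongs to $\mathcal M(\Theta^*)\subset\mathcal D$.

As $\mathcal D$ is open, all MAP solutions lie in $\mathcal D$ for large $n$. The final assertions follow from Theorems 1 and 2. □

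## References

Andreani, R., Haeser, G., Ramos, A., and Silva, P. J. S. A second-order sequential optimality condition associated to the convergence of optimization algorithms. *IMA J. Numer. Anal.*, 37, 2017.

Balan, R., Okoudjou, K. A., Rawson, M., Wang, Y., and Zhang, R. Optimal $\ell^1$ rank one matrix decompositions. arXiv:2002.00879, 2020.

Bandeira, A. S., Mixon, D. G., and Steinerberger, S. A lower bound for the Balan–Jiang matrix problem. arXiv:2405.06154, 2024.

Connelly, R. and Whiteley, W. Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM J. Discrete Math.*, 9, 1996.

Donev, A., Connelly, R., Stillinger, F. H., and Torquato, S. Underconstrained jammed packings of nonspherical hard particles: ellipses and ellipsoids. *Phys. Rev. E*, 75, 2007.

Freeman, H. and Shapira, R. Determining the minimum-area encasing rectangle for an arbitrary closed curve. *Commun. ACM*, 18, 1975.

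Han, S., Liao, X., and Carin, L. Cross-domain multitask learning with latent probit models. In *ICML*, 2012.

Harary, F. On the notion of balance of a signed graph. *Michigan Math. J.*, 2, 1953.

Hirose, K. and Yamamoto, M. Sparse estimation via nonconcave penalized likelihood in factor analysis model. *Statistics and Computing*, 25, 2015. arXiv:1205.5868.

Jennrich, R. I. Rotation to simple loadings using component loss functions: the orthogonal case. *Psychometrika*, 69, 2004.

Liu, X., Wallin, G., Chen, Y., and Moustaki, I. Rotation to sparse loadings using $L^p$ losses and related inference problems. *Psychometrika*, 88, 2023. arXiv:2206.02263.

O'Rourke, J. Finding minimal enclosing boxes. *Int. J. Comput. Inform. Sci.*, 14, 1985.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Tibshirani, R. J. The lasso problem and uniqueness. *Electron. J. Statist.*, 7, 2013.
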